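# Certifying the Class: The Oracle Complexity of Label-Efficient Relatively Smart Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relatively smart learner must match every distribution-fixed error guarantee that can be certified from unlabeled data. Dughmi and Pour [DP26b] showed that a semi-supervised learner can do so with no blow-up in labels. They also showed that if the hypothesis class is available only through an agnostic ERM oracle, then a substantially subquadratic blow-up takes nearly $2^n$ oracle calls on a domain of size $n$. Their benchmark must justify its assumptions about the marginal, but it knows the class for free. We ask what happens when it must also certify its assumptions about the class, using the oracle.

We show that the barrier drops sharply. Suppose the certifier makes polynomially many calls and stays sound when the oracle is only $\gamma$-approximately optimal. For constant $\gamma$, a single learner matches every such guarantee with no blow-up in labels and $n^{O(\log n)}$ calls. For inverse-polynomial $\gamma$, which includes all certifiers with polynomial-size queries, $2^{O(\sqrt n\log n)}$ calls suffice.

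We then show that $n^{\Omega(\log n)}$ and $2^{\Omega(\sqrt n)}$ calls, respectively, are necessary, even with the marginal given and almost quadratically many labels. More generally, for guarantees at sample size $m$, the logarithm of the optimal number of calls is $\min\{1/\gamma,\sqrt n,m^2\}$ up to a factor $O(\log^2 n)$.

## 1 Introduction

A learner that knows the marginal distribution can need far fewer labels than one that does not [BI91, DSS13]. Hence no supervised learner is *smart* in the sense of [DS11], meaning competitive on each marginal with the best learner designed for it. Dughmi and Pour [DP26a] traced this failure to indistinguishability: the specialized learner relies on a property of the marginal that samples cannot confirm. They therefore credit it only with guarantees that a sound *certifier* can verify from unlabeled data. A learner that competes with all such guarantees is *relatively smart*. Such learners exist, at the cost of squaring the sample size.

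In a sequel [DP26b], the same authors moved this cost to unlabeled data. A guarantee certified at sample size $m$ can be matched within $\eta$ using $m$ labels and $O(m^2/\eta)$ unlabeled points. This saving is unavailable to a learner that sees the class through polynomially many calls to an agnostic ERM oracle. Their hard class consists of all nearly constant functions on $n\approx m^2$ points, together with one random function that the oracle almost never returns.

This second impossibility is again caused by indistinguishability, now between classes. The benchmark learner has the random function built in. Its guarantee holds only because the class contains no second function of that kind, and no efficient use of the oracle could confirm this. It is natural to apply the remedy of [DP26a] once more, and to require the certifier to be sound over all classes as well as all marginals.

**Question 1.** *If a guarantee can be certified with few unlabeled samples and few oracle calls, can it be matched with few labels and few oracle calls?*

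The certifier may be tailored to the class, so it knows which queries to make. The learner does not. The quantitative question is therefore the cost of discovering a guarantee that is cheap to check.

**Question 2.** *How many oracle calls does it take to match all such guarantees, and what property of the certificate determines this number?*

### 1.1 Results and Techniques

The deciding property is the accuracy $\gamma$ that the certificate needs from the oracle. The table shows the case $n\approx m^2$ with $\eta$ fixed. In the last two rows the certifier makes polynomially many calls.

| Benchmark | Calls sufficient with $m$ labels | Calls necessary with $n^{1-\beta}$ labels |
|---|---|---|
| Class not certified [DP26b] | $2^n$ | $2^{n^{1-O(\beta)}}$ |
| Class certified, $\gamma=1/\mathrm{poly}(n)$ | $2^{O(\sqrt n\log n)}$ | $2^{\Omega(\sqrt n)}$ |
| Class certified, constant $\gamma$ | $n^{O(\log n)}$ | $n^{\Omega(\log n)}$ |

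**Matching certified guarantees with no blow-up in labels.** Theorem 3.1 gives the upper bounds. We reduce a certificate to a short list of linear inequalities that hold on the class, and search for the list by elimination. Testing the candidates directly fails, because each may be refuted by a hypothesis that refutes almost nothing else. We instead test a small family of *averages* of candidate inequalities. Any counterexample to an average refutes many candidates. If there is no counterexample, then a random candidate is nearly as good as a correct one.

**Certification does not restore polynomial complexity.** Theorem 4.1 shows that the literal answer to Question 1 is no. The impossibility of polynomially many calls [DP26b, Theorem 5.2] persists against a much weaker benchmark. This benchmark makes $n^2$ calls and is sound for every class, even with an oracle whose loss is suboptimal by $1/5$. Theorem 4.2 shows that the dependence of our upper bound on $\gamma$, $n$ and $m$ is optimal up to logarithmic factors in the exponent. It applies to label budgets as large as a constant fraction of $\min\{n,m^2\}$.

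As in [DP26b], we count oracle calls and place no limit on other computation.

### 1.2 Related Work

**Relatively smart and testable learning.** The closest work is [DP26b]. We use its oracle model, its reduction to the uniform distribution on a pool, and its idea of hiding a random function between two nearly constant families. Certifiers in [DP26a, DP26b], like the testers of testable learning [RV23, GKK23], check the distribution while the class is held fixed.

**Lower bounds with ERM oracles.** Wu [Wu26] proves lower bounds for transductive learning with a weighted ERM oracle, and Okoroafor [Oko26] does so for multicalibration. We are not aware of earlier bounds for benchmarks that must themselves be verified through the oracle.

**Certificates and query learning.** Turning short certificates into query algorithms by elimination is classical in exact learning [Heg95, HPRW96]. Exponents of order $\sqrt n$ arise there for DNF formulas [HR05]. One of our averaging arguments uses the maximal-dense-set step from lifting theorems and sunflower bounds [GLMWZ16, ALWZ21]. The other amplifies a small bias by requiring many trials to succeed, as in Lovett's rank bound [Lov16]. Lemma 4.4 is the easy half of Montgomery-Smith's estimate for Rademacher sums [Mon90].

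## 2 Preliminaries

**Notation.** The domain is $[n]$ with $n\ge2$, and labels are $\pm1$, so a class is a nonempty set $\mathcal H\subseteq\{\pm1\}^n$. For a marginal $\mathcal D$ and a hypothesis $h$, let $\mathcal D_h$ be the labeled distribution and $S_h$ the sample $S$ labeled by $h$. We write $L$ for the zero-one loss and $\mathcal D_T$ for the uniform distribution on a multiset $T$. The *error* of a learner on $(\mathcal H,\mathcal D)$ is its expected loss, maximized over targets $h\in\mathcal H$. Learners and certifiers may be randomized.

A *$\gamma$-approximate oracle* for $\mathcal H$, where $\gamma\le 1$, is a function $\mathcal O$ that maps each finite labeled multiset $Z$ to a member of $\mathcal H$ with
$$L(\mathcal O(Z),Z)\le\min_{h\in\mathcal H}L(h,Z)+\gamma .$$
It is *exact* if $\gamma=0$. We have $L(h,Z)=(1-\langle q,h\rangle)/2$ for a rational vector $q$ with $\|q\|_1\le1$, and every such $q$ comes from some $Z$. We therefore identify queries with these vectors. A $\gamma$-approximate oracle maximizes $\langle q,h\rangle$ over $\mathcal H$ to within $2\gamma$.

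### 2.1 Certifying the Class

**Definition 2.1 (Certificate).** A *$(K,\gamma)$-certificate* at sample size $m$ consists of a supervised learner $\mathcal A$ and a certifier $\mathcal C$. The certifier reads $m$ unlabeled points, makes at most $K$ adaptive oracle calls, and outputs a number in $[0,1]$. For every class $\mathcal H'$, every $\gamma$-approximate oracle $\mathcal O'$ for it, and every marginal $\mathcal D'$, we require
$$\mathbb E_{S\sim\mathcal D'^m}\,\mathcal C^{\mathcal O'}(S)\ \ge\ \max_{h\in\mathcal H'}\ \mathbb E_{S\sim\mathcal D'^m}\,L(\mathcal A(S_h),\mathcal D'_h).$$
In an *interactive* certificate, $\mathcal A$ may also make $K$ calls to $\mathcal O'$.

**Definition 2.2 (Certifiable error).** A number $\epsilon$ is *$(K,\gamma)$-certifiable* for $(\mathcal H,\mathcal D,m)$ if some $(K,\gamma)$-certificate and some exact oracle $\mathcal O$ for $\mathcal H$ satisfy $\mathbb E_{S\sim\mathcal D^m}\,\mathcal C^{\mathcal O}(S)\le\epsilon$.

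The certificate may depend arbitrarily on $\mathcal H$ and $\mathcal D$. On a query with fewer than $1/\gamma$ examples, a $\gamma$-approximate answer is exact. So a certifier with polynomial-size queries that is sound for exact oracles is automatically sound for some $\gamma=1/\mathrm{poly}(n)$.

An *oracle learner* receives unlabeled points, labeled points and a test point, and accesses the class only through an exact oracle. It knows the numerical parameters but is not given a certificate.

**Definition 2.3.** An oracle learner is *relatively $(\alpha,\sigma_u,\sigma_\ell)$-smart against $(K,\gamma)$-certificates* if the following holds for every class $\mathcal H$, exact oracle, marginal $\mathcal D$, sample size $m$ and $\eta\in(0,1)$. Given $\sigma_u(m,\eta)$ unlabeled and $\sigma_\ell(m,\eta)$ labeled points, its error is at most $\alpha\epsilon+\eta$ whenever $\epsilon$ is $(K,\gamma)$-certifiable for $(\mathcal H,\mathcal D,m)$.

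## 3 A Learner with No Blow-Up in Labels

**Theorem 3.1.** *For all $n$, $K\ge1$ and $\gamma\in(0,1]$, there is an oracle learner that is relatively $(1,\lceil 3m(m+1)/\eta\rceil,m)$-smart against $(K,\gamma)$-certificates and makes at most*
$$\min\left\{\Big(\frac{nK}{\gamma\eta}\Big)^{O(\min\{\gamma^{-1}\log n,\ \sqrt n\})},\ \ 2^{O(m^2/\eta)}\right\}$$
*calls. The same holds against interactive certificates, with the first term multiplied by $(2n)^{2m}$.*

In particular, when $m=O(\sqrt n)$, the bound $2^{O(\sqrt n\log n)}$ in the table also holds against interactive certificates.

We first describe the idea. Each query of the certifier, together with its answer, is a linear inequality that holds on $\mathcal H$. Any function on which $\mathcal A$ does badly must often violate these inequalities by a margin. Otherwise we could add it to the class without the certifier noticing. Thus a short list of valid inequalities excludes every bad target.

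Our learner maintains all lists that would justify a given error and have not yet been refuted. It does not need to identify a valid list. It suffices that each $h\in\mathcal H$ passes most surviving lists, because the learner can then act on a random one. The main step is to test this condition with few queries, in such a way that a failed test refutes many lists.

### 3.1 Formal Proof of Theorem 3.1

Let $\zeta=\eta/6$, $K'=2K\lceil n/\zeta\rceil$ and $G=\lceil4n/\gamma\rceil$. Let $\mathcal L$ be the set of affine functions $\phi(h)=\langle q,h\rangle-b$ with $\|q\|_1\le1$, $|b|\le1$ and all coefficients in $G^{-1}\mathbb Z$. Then $|\mathcal L|\le(2G+1)^{n+1}$, and $|\phi|\le2$ on the cube.

A *list* is an element of $\mathcal L^{K'}$. A function $h$ *passes* a list if $\phi(h)<\gamma$ for each entry $\phi$. A *candidate* $F=(F_Y)_Y$ assigns a list to each of the $(2n)^m$ labeled samples $Y$ of size $m$. Unless we are competing with interactive certificates, we require all these lists to be equal. A candidate is *valid* if all its entries are nonpositive on $\mathcal H$. Its value under a marginal $\mathcal D$ is
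$$\mathrm{val}_{\mathcal D}(F)=\min_{\mathcal B}\ \max_{h\in\{\pm1\}^n}\ \mathbb E_{S\sim\mathcal D^m}\Big[\mathbf 1[h\text{ passes }F_{S_h}]\cdot L(\mathcal B(S_h),\mathcal D_h)\Big],$$
where $\mathcal B$ ranges over randomized learners that make no calls. Let $\mathcal B_F$ attain the minimum. Neither the value nor $\mathcal B_F$ depends on $\mathcal H$.

**Lemma 3.2.** *If $\epsilon$ is $(K,\gamma)$-certifiable for $(\mathcal H,\mathcal D,m)$, then some valid candidate has value at most $\epsilon+2\zeta$.*

*Proof.* Let $\mathcal A,\mathcal C,\mathcal O$ be as in Definition 2.2. Say that a query $q$ *notices* $f\in\{\pm1\}^n$ if $\langle q,f\rangle>\langle q,\mathcal O(q)\rangle+2\gamma$. A run notices $f$ if one of its queries does.

Draw $\lceil n/\zeta\rceil$ independent runs of $\mathcal C^{\mathcal O}$ on samples from $\mathcal D$. Since $2^ne^{-n}<1$, we can fix them so that every $f$ noticed by a random run with probability at least $\zeta$ is noticed by a fixed run. In the interactive case, do the same for $\mathcal A^{\mathcal O}$ on each input $Y$, with a random test point.

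For each query $q$ of these runs, round its coordinates toward zero to obtain $\tilde q\in G^{-1}\mathbb Z^n$, and set
$$\phi(h)=\langle\tilde q,h\rangle-\max_{h'\in\mathcal H}\langle\tilde q,h'\rangle .$$
Then $\phi\in\mathcal L$ is nonpositive on $\mathcal H$. Since $\|q-\tilde q\|_1\le\gamma/4$, we have $\phi(f)\ge\gamma$ whenever $q$ notices $f$. Let $F_Y$ consist of the functions from the runs of $\mathcal C$ and the runs of $\mathcal A$ on $Y$, padded with zero functions. This candidate is valid.

We bound its value using $\mathcal B=\mathcal A^{\mathcal O}$, with $\mathcal O$ built in. Fix $f$. If $\mathcal C^{\mathcal O}$ notices $f$ with probability at least $\zeta$, then $f$ passes no $F_Y$ and contributes zero.

Otherwise, let $\mathcal O_f$ return $f$ on queries that notice $f$, and agree with $\mathcal O$ elsewhere. This is a $\gamma$-approximate oracle for $\mathcal H\cup\{f\}$, and $\mathbb E\,\mathcal C^{\mathcal O_f}\le\epsilon+\zeta$. By soundness, $\mathcal A^{\mathcal O_f}$ has expected loss at most $\epsilon+\zeta$ on target $f$. Whenever $f$ passes $F_Y$, the runs of $\mathcal A^{\mathcal O_f}$ and $\mathcal A^{\mathcal O}$ on $Y$ differ with probability less than $\zeta$. So $f$ contributes at most $\epsilon+2\zeta$. ∎

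The next lemma supplies the tests. We call the halfspaces in it *probes*.

**Lemma 3.3.** *For $\delta\in(0,1/2]$, there is a number*
$$Q\le\big(n/(\gamma\delta)\big)^{O(\min\{\gamma^{-1}\log n,\ \sqrt n\})}$$
*with the following property. For every distribution $W$ on $\mathcal L$ with rational probabilities, there are at most $Q$ rational halfspaces such that, for all $h\in\{\pm1\}^n$:*

1. *if $\mathbb P_{\phi\sim W}[\phi(h)\ge\gamma]\ge\delta$, then $h$ lies in one of the halfspaces;*
2. *if $h$ lies in one of the halfspaces, then $\mathbb P_{\phi\sim W}[\phi(h)>0]\ge1/Q$.*

*Proof.* Call $h$ *exposed* if it satisfies the hypothesis of item 1. Call an affine function $\psi$ *$\lambda$-spread* if $\psi=\mathbb E_{\phi\sim\nu}\,\phi$ for a distribution $\nu$ with $\nu\le\lambda W$ pointwise.

If such a $\psi$ has $\psi(h)\ge\gamma/2$, then $\nu[\phi(h)>0]\ge\gamma/4$, and so $W[\phi(h)>0]\ge\gamma/(4\lambda)$. It therefore suffices to find $J$ rational $\lambda$-spread functions such that each exposed $h$ has $\psi(h)\ge\gamma/2$ for one of them. The probes are then the halfspaces $\{\psi\ge\gamma/2\}$, and $Q=\max\{J,4\lambda/\gamma\}$. We give one construction for each term of the minimum.

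*The exponent $\sqrt n$.* Let $t=\lceil\sqrt n\rceil$. A sum of $t$ members of $\mathcal L$ takes at most $\Sigma=(2tG+1)^{n+1}$ values. Put $\lambda=(2\Sigma)^{1/t}/\delta$. Call a $t$-tuple *bad* if no nonempty subtuple has a $\lambda$-spread average. We claim that the bad tuples with any given sum have $W^t$-probability at most $\lambda^{-t}$.

Suppose not, and let $\Phi=(\Phi_1,\dots,\Phi_t)$ be drawn from $W^t$ conditioned on being bad and having that sum. Choose a maximal set $I\subseteq[t]$ for which some assignment $c$ satisfies
$$\mathbb P[\Phi_I=c]\ \ge\ \lambda^{|I|}\,W^{|I|}(c)>0 .$$
The empty set qualifies. The set $[t]$ does not, because we conditioned on an event of probability greater than $\lambda^{-t}$.

Now condition on $\Phi_I=c$. By maximality, each $\Phi_i$ with $i\notin I$ has law at most $\lambda W$. The average of these $\Phi_i$ is constant, since both the total sum and $c$ are fixed. It thus equals its expectation, which is $\lambda$-spread. This contradicts badness and proves the claim.

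Consequently, a random tuple is bad with probability at most $\Sigma\lambda^{-t}=\delta^t/2$. For an exposed $h$, all entries of a random tuple are at least $\gamma$ at $h$ with probability at least $\delta^t$. In that event, so is the average of every nonempty subtuple.

Draw $J=\lceil2n\delta^{-t}\rceil$ tuples, and take one spread average from each tuple that is not bad. A given exposed $h$ is missed with probability at most $e^{-n}$, so some outcome serves all exposed $h$. Both $J$ and $\lambda$ are at most $(n/(\gamma\delta))^{O(\sqrt n)}$.

*The exponent $\gamma^{-1}\log n$.* Set $h_0=1$ and write $\phi(h)=\sum_{i=0}^nq_ih_i$, where $\sum_i|q_i|\le2$. A *random literal* of $\phi$ is the pair $(i,\operatorname{sign}q_i)$ with probability $|q_i|/2$. With the remaining probability it is $(0,s)$ for a uniform sign $s$. The literal $(i,s)$ is *true at $h$* if $h_i=s$, which happens with probability $(2+\phi(h))/4$. Put
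$$t=\Big\lceil\frac{12}\gamma\ln\frac{16}{\gamma\delta}\Big\rceil,\qquad \lambda=\frac{32\,(4n+4)^t}{\gamma\delta}.$$

Draw $\phi\sim W$, and then a sequence $\Lambda$ of $t$ independent random literals of $\phi$. Let $\psi_\Lambda=\mathbb E[\phi\mid\Lambda]$. Call a value of $\Lambda$ *rare* if its probability is below $1/\lambda$. If it is not rare, then $\psi_\Lambda$ is $\lambda$-spread by Bayes' rule. We use these functions, of which there are at most $J=(2n+2)^t$.

Fix an exposed $h$. Let $E$ be the event, determined by $\Lambda$, that all $t$ literals are true at $h$. Then $\mathbb P[E]\ge\delta((2+\gamma)/4)^t\ge\delta2^{-t}$, and
$$\mathbb P[\phi(h)<3\gamma/4\mid E]\le\frac1\delta\Big(\frac{2+3\gamma/4}{2+\gamma}\Big)^t\le\frac{e^{-\gamma t/12}}{\delta}\le\frac\gamma{16}.$$
Hence
$$\mathbb E[\psi_\Lambda(h)\mid E]=\mathbb E[\phi(h)\mid E]\ge\frac{3\gamma}4-\frac{3\gamma}{16}=\frac{9\gamma}{16}.$$
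Given $E$, rare values have probability at most $J2^t/(\lambda\delta)=\gamma/32$, so they contribute at most $\gamma/16$ to this expectation. Some value that is not rare therefore has $\psi_\Lambda(h)\ge\gamma/2$. Both $J$ and $\lambda$ are at most $(1/(\gamma\delta))^{O(\gamma^{-1}\log n)}$. ∎

One exact oracle call decides whether a probe contains a member of $\mathcal H$, and returns one if it does. We can now state the learner for a known marginal.

> **Algorithm 1.** Input: a marginal $\mathcal D$ and $m$ labeled points.
>
> For $v=\zeta,2\zeta,3\zeta,\dots$, let $\mathcal V$ be the set of candidates with $\mathrm{val}_{\mathcal D}\le v$, and repeat the following while $\mathcal V\neq\emptyset$.
>
> 1. For each possible labeled sample $Y$, let $W_Y$ be the law of a uniform entry of $F_Y$ for a uniform $F\in\mathcal V$.
> 2. For each distinct $W_Y$, query the probes of Lemma 3.3 with $\delta=\zeta/K'$.
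> 3. If a probe contains some $h\in\mathcal H$, delete from $\mathcal V$ every candidate with an entry that is positive at $h$.
> 4. Otherwise, draw $F\in\mathcal V$ uniformly, run $\mathcal B_F$ on the labeled points, and stop.

**Lemma 3.4.** *Algorithm 1 obeys the first bound on calls in Theorem 3.1. If $\epsilon$ is $(K,\gamma)$-certifiable for $(\mathcal H,\mathcal D,m)$, then its error is at most $\epsilon+4\zeta$.*

*Proof.* A valid candidate is never deleted. The all-zero candidate is valid and has value at most $1$, so at most $\lceil1/\zeta\rceil$ values of $v$ are tried. By item 2 of Lemma 3.3, each execution of step 3 deletes at least a $1/Q$ fraction of $\mathcal V$.

Let $P=(2n)^m$ in the interactive case and $P=1$ otherwise. There are $|\mathcal L|^{PK'}$ candidates. Each value of $v$ therefore takes $O(QPK'\ln|\mathcal L|)$ rounds, of at most $PQ$ calls each. This gives the stated bound.

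By Lemma 3.2, the algorithm stops with $v\le\epsilon+3\zeta$. At that time no probe meets $\mathcal H$. By item 1 of Lemma 3.3 and a union bound over the $K'$ entries, each $h\in\mathcal H$ fails $F_Y$ for at most a $\zeta$ fraction of $F\in\mathcal V$, for every $Y$. The final set $\mathcal V$ does not depend on the labeled sample. So the expected loss on target $h$ is at most $v+\zeta$. ∎

It remains to remove knowledge of the marginal, which we do with the pooling argument of [DP26b]. Let $T$ be the multiset of all unlabeled points, labeled points and the test point, and let $M=|T|$. The learner runs Algorithm 1 with marginal $\mathcal D_T$.

Given $T$, the labeled points and the test point are drawn from it without replacement. They can be coupled with independent draws from $\mathcal D_T$, except with probability $m(m+1)/(2M)\le\zeta$.

Let $\mathcal A,\mathcal C,\mathcal O$ certify $\epsilon$ for $\mathcal D$. The same certificate certifies $\epsilon_T=\mathbb E_{S\sim\mathcal D_T^m}\,\mathcal C^{\mathcal O}(S)$ for $\mathcal D_T$, and the same coupling gives $\mathbb E\,\epsilon_T\le\epsilon+\zeta$. By Lemma 3.4, the learner's error is at most
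$$\mathbb E\,\epsilon_T+4\zeta+\zeta\le\epsilon+\eta .$$

For the second bound on calls, query each of the at most $2^M$ labelings of $T$. This determines the restriction of $\mathcal H$ to $T$. Then replace Algorithm 1 by the optimal $\mathcal D_T$-fixed learner, whose error is at most $\epsilon_T$ by soundness. This is the learner of [DP26b, Theorem 4.3]. ∎

## 4 Impossibility Results for Certified Benchmarks

Throughout this section, $\xi\le1/100$ is a fixed power of $1/2$, and all constants may depend on it. The learner is given the marginal, so unlabeled data is of no further use to it. Its queries may have any size.

**Theorem 4.1.** *For every $\beta\in(0,1/2)$ there are $c,C>0$ such that the following holds for $n\ge C$, $m\ge C\sqrt n$ and the uniform marginal $\mathcal D$. Consider any oracle learner that uses at most $n^{1-\beta}$ labels and $n^{c\log n}$ calls. There are a class $\mathcal H$ and an exact oracle on which its error is at least $2/5$, although $10\xi$ is $(n^2,1/5)$-certifiable for $(\mathcal H,\mathcal D,m)$.*

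**Theorem 4.2.** *There are $c,C>0$ such that, whenever $s:=\min\{1/\gamma,\sqrt n,m^2\}\ge C$, some marginal $\mathcal D$ has the following property. Consider any oracle learner that uses at most $c\min\{n,m^2\}$ labels and $2^{cs}$ calls. There are a class $\mathcal H$ and an exact oracle on which its error is at least $2/5$, although $10\xi$ is $(n^3,\gamma)$-certifiable for $(\mathcal H,\mathcal D,m)$.*

Taking $\xi\le1/(100\alpha)$ and $\eta=1/4$ rules out relative smartness with any constant factor $\alpha$ within these budgets. Now let $K=n^3$ and $\gamma\ge1/\mathrm{poly}(n)$, and take any label budget between $m$ and $c\min\{n,m^2\}$. For $s\ge C$, Theorems 3.1 and 4.2 place the logarithm of the optimal number of calls between $\Omega(s)$ and $O(s\log^2n)$.

Both proofs start as in [DP26b], with a random target hidden among fixed *decoy* hypotheses. We then choose secret inequalities that confine every solution to the neighborhoods of four known functions, and delete the decoys that violate them. The certifier knows the inequalities and checks each with one call. Each decoy is deleted with tiny probability, so the learner sees no trace of the inequalities.

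The two kinds of hiding compete. A wider family of decoys hides the target better, but its members violate the secret inequalities more often. For Theorem 4.2 we encode a Euclidean ball of squared radius $R$ in dimension $k$ on auxiliary points. The two failure probabilities become $e^{-\Omega(R)}$ and $e^{-\Omega(k\log k/R)}$, and they balance at $R=\sqrt{k\log k}$.

### 4.1 Hiding a Target and Its Certificate

Let $\mathcal D$ be uniform on a set $\mathcal X_0\subseteq[n]$ of size $N$. A *planting* consists of:

- a fixed class $\mathcal H_0$ of decoys;
- a random $f\in\{\pm1\}^n$ whose restriction to $\mathcal X_0$ is uniform;
- a random set $\mathcal F$ of at most $K$ functions $\phi(h)=\langle q,h\rangle-b$, with $q$ rational and $\|q\|_1\le1$;
- an event $\mathcal E$ of probability at least $0.99$.

We require two properties, with parameters $\ell$ and $p$.

**(P1)** On $\mathcal E$, every $\phi\in\mathcal F$ has $\phi(f)\le0$. Moreover, every $h\in\{\pm1\}^n$ with $\max_{\phi\in\mathcal F}\phi(h)\le2\gamma$ differs from one of $\pm\mathbf 1,\pm f$ on at most $7\xi N$ points of $\mathcal X_0$.

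**(P2)** Conditioned on the values of $f$ on any set of at most $\ell$ points of $\mathcal X_0$, every fixed $q$ and every fixed $h\in\mathcal H_0$ satisfy
$$\mathbb P\Big[\langle q,f\rangle>\max_{h'\in\mathcal H_0}\langle q,h'\rangle\Big]\le p,\qquad \mathbb P\Big[\mathcal E\text{ and }\max_{\phi\in\mathcal F}\phi(h)>0\Big]\le p .$$

**Lemma 4.3.** *There is a constant $C_0$ such that the following holds. Suppose a planting exists with $\ell\le N/10$, and let $m\ge C_0\sqrt N$. Then every oracle learner with at most $\ell$ labels and $1/(100p)$ calls has error at least $2/5$, for some exact oracle, on some class for which $10\xi$ is $(K,\gamma)$-certifiable at $(\mathcal D,m)$.*

The proof is in Appendix A.1. We verify the first inequality of (P2) with the following bound.

**Lemma 4.4.** *For $q\in\mathbb R^k$, $r>0$ and uniform $g\in\{\pm1\}^k$,*
$$\mathbb P\Big[\langle q,g\rangle>\max\{\langle q,y\rangle:\|y\|_\infty\le1,\ \|y\|_2^2\le r\}\Big]\le e^{-r/2}.$$

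*Proof.* By convex duality, the maximum equals $\|q'\|_1+\sqrt r\,\|q''\|_2$ for some decomposition $q=q'+q''$. The event then implies $\langle q'',g\rangle>\sqrt r\,\|q''\|_2$, and Hoeffding's inequality applies. ∎

For a set $A$ of vectors, write $\Delta(A)=\frac12(\operatorname{conv}A-\operatorname{conv}A)$. This set is convex and symmetric, and it lies in the convex hull of $A\cup-A$. Also $\Delta(A\times A')=\Delta(A)\times\Delta(A')$.

For an integer $r$, let $\mathrm{Ball}(r)$ be the set of sign vectors with at most $r$ negative entries. Then
$$\Delta(\mathrm{Ball}(r))\supseteq\{v:\|v\|_\infty\le1,\ \|v\|_1\le r\}.\tag{1}$$
Indeed, a vertex $v$ of the right side has entries in $\{0,\pm1\}$, at most $r$ of them nonzero. It equals $(u-u')/2$, where $u$ is negative exactly where $v=-1$, and $u'$ is negative exactly where $v=1$.

### 4.2 Formal Proof of Theorem 4.1

Let $\mathcal X_0=[n]$, $\gamma=1/5$, $\ell=\lceil n^{1-\beta}\rceil$ and $\mathcal H_0=\pm\mathrm{Ball}(2\ell)$. Let $f$ be uniform.

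A *random pair* $(i,j)$ consists of a uniform $i\in[n]$ and a uniform $j$ among the points with $f_j=f_i$. Given $f$, each of $i$ and $j$ is marginally uniform. Put $t=\lfloor\ln n/\ln(2/\xi)\rfloor$. Let $\mathcal F$ consist of $n^2$ independent functions of the form
$$\phi(h)=\frac1{2t}\sum_{a=1}^t(h_{i_a}-h_{j_a})-\frac12 ,$$
each built from $t$ independent random pairs.

*Property (P1).* We have $\phi(f)=-1/2$. Fix $f$, and suppose that $h$ differs from each of $\pm\mathbf 1,\pm f$ on more than $\xi n$ points. For $\tau=\pm1$, let $w_\tau$ be the fraction of points where $f=\tau$, and let $\pi_\tau$ be the fraction of these where $h=1$. Then $\sum_\tau w_\tau\min\{\pi_\tau,1-\pi_\tau\}>\xi$. So a random pair has $(h_i,h_j)=(1,-1)$ with probability
$$\sum_\tau w_\tau\pi_\tau(1-\pi_\tau)\ge\xi/2 .$$
Hence $\phi(h)=1/2>2\gamma$ with probability at least $(\xi/2)^t\ge1/n$. Let $\mathcal E$ be the event that every such $h$ has $\phi(h)>2\gamma$ for some $\phi\in\mathcal F$. It fails with probability at most $2^ne^{-n}$.

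*Property (P2).* By (1), the convex hull of $\mathcal H_0$ contains every $v\in[-1,1]^n$ that equals $f$ on the revealed points and has squared norm at most $\ell^2/n$ on the others. Lemma 4.4 bounds the first probability by $e^{-\ell^2/(2n)}$.

If a decoy $h$ has $\phi(h)>0$, then more than $t/2$ of the pairs contain a point with its minority label. Given $f$, each pair does so independently with probability at most $4\ell/n$. The second probability is thus at most $n^22^t(4\ell/n)^{t/2}$.

Both bounds are $n^{-\Omega(\log n)}$, and Lemma 4.3 completes the proof. ∎

### 4.3 Formal Proof of Theorem 4.2

Let $N=\min\{\lfloor n/2\rfloor,\lfloor(m/C_0)^2\rfloor\}$ and $\ell=\lfloor\xi N/2\rfloor$. For a small constant $c_1$, let $k$ be the largest integer with $R:=\sqrt{k\ln k}\le c_1s$. We choose $c_1$ small enough that $R\le\xi^2N/16$. Note that $R=\Theta(s)$ and $\gamma\le1/R$. By taking $C$ large, we may assume that $k$ exceeds any given constant.

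**Encoding real numbers.** Put $\Gamma=\lceil\frac12\log_2k\rceil$ and $B=4(\Gamma+1)$. A *block* $u\in\{\pm1\}^B$ has four bits on each of the levels $0,\dots,\Gamma$. Its *digit* $d_b(u)\in\{-2,\dots,2\}$ is half the sum of its bits on level $b$. Its *value* is the linear function
$$z(u)=\sum_{b=0}^{\Gamma}2^{-b}d_b(u).$$
A block is *allowed* if its value is within $\xi$ of $1$ or $-1$. Fix a block $u^\star$ with digits $(1,0,\dots,0)$, so that $z(u^\star)=1$.

A value has many representations. This redundancy lets blocks of nearly equal value span the direction $u^\star$, as the next lemma states. Its proof is in Appendix A.2.

**Lemma 4.5.** *For $y\in[-1,1]$, let $A(y)$ be the set of allowed blocks with $|z(u)-1|\le8|y|/\xi+2^{-\Gamma}$. Then $y\,u^\star\in\Delta(A(y))$.*

**The planting.** The domain contains $\mathcal X_0$ and $k$ groups of $B$ auxiliary points. These fit, since $kB=O(k\ln k)\le n/2$ for small $c_1$. On any remaining points, the decoys and the target equal $1$, and we ignore those points. Write a hypothesis as $(x,a)$, where $x\in\{\pm1\}^{\mathcal X_0}$ and $a=(a_1,\dots,a_k)$ is a sequence of blocks. Let $z(a)\in\mathbb R^k$ be the vector of their values.

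Put $\rho=9\sqrt R/\xi$. Let $A$ be the set of sequences of allowed blocks with $\|z(a)-\mathbf 1\|_2\le\rho$. Define
$$\mathcal H_0=\pm\big(\mathrm{Ball}(\lfloor\xi N\rfloor)\times A\big),\qquad f=\big(x^\star,(g_1u^\star,\dots,g_ku^\star)\big),$$
where $x^\star$ and $g$ are independent uniform sign vectors.

For $\tau=\pm1$, let $X_\tau=\{i:x^\star_i=\tau\}$ and $I_\tau=\{i:g_i=\tau\}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^k$ onto $\{\mathbf 1,g\}^\perp$. Draw independent uniform $w_1,\dots,w_{k^2}\in\{\pm1\}^k$. The set $\mathcal F$ expresses the following inequalities.

1. For each $i\le k$ and each block $u$ that is not allowed, $\langle u,a_i\rangle\le B-2$.
2. For each $j\le k^2$, $\langle w_j,\Pi z(a)\rangle\le\xi R/4$.
3. For $\tau=\pm1$, the mean of $x$ on $X_\tau$ and the mean of $z(a)$ on $I_\tau$ differ by at most $9\xi$.

The coefficients of $z$ have $\ell_1$-norm at most $4$, and $\|\Pi w_j\|_1\le k$. We may therefore normalize the three families by dividing by $B$, $4k$ and $5$, respectively. There are at most $256k^3+k^2+4\le n^3$ inequalities.

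Let $\mathcal E$ be the event that $|X_\tau|\ge N/4$ and $|I_\tau|\ge k/4$ for both $\tau$, and that
$$\text{every allowed }a\text{ with }\|\Pi z(a)\|_2>\xi\sqrt k\text{ has }\langle w_j,\Pi z(a)\rangle>\xi R/2\text{ for some }j.\tag{2}$$
The size conditions hold with probability $1-o(1)$. If they fail, take $\mathcal F$ to be empty.

For (2), fix $g$ and such an $a$, and let $v=\Pi z(a)$. Then $\|v\|_\infty\le4$ and $\xi R/2<\frac12\sqrt{\ln k}\,\|v\|_2$. By the Berry–Esseen theorem, each $j$ succeeds with probability at least
$$\mathbb P\big[\mathcal N(0,1)>\tfrac12\sqrt{\ln k}\big]-O\big(1/(\xi\sqrt k)\big)\ge k^{-1/4}.$$
So (2) fails with probability at most $2^{kB}e^{-k^{7/4}}=o(1)$.

**Property (P1).** The target has allowed blocks and value vector $g$, so it satisfies all three families. Now let $(x,a)$ satisfy the normalized inequalities up to $2\gamma$.

Since $2\gamma B<2$, family 1 forces every block to be allowed. Since $8k\gamma\le8R/\ln k\le\xi R/4$, family 2 and (2) give $\|\Pi z(a)\|_2\le\xi\sqrt k$.

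On $I_\tau$, the vector $\Pi z(a)$ is $z(a)$ minus its mean there. As $|I_\tau|\ge k/4$, some block in $I_\tau$ has value within $2\xi$ of this mean. The mean is therefore within $3\xi$ of $1$ or $-1$.

Since $10\gamma\le\xi$, family 3 puts the mean of $x$ on $X_\tau$ within $13\xi$ of $1$ or $-1$. This holds for both $\tau$. Hence $x$ differs from one of $\pm\mathbf 1,\pm x^\star$ on at most $7\xi N$ points.

**Property (P2).** Let $y\in[-1,1]^k$ have $\|y\|_2^2\le R$. Since $8\sqrt R/\xi+2^{-\Gamma}\sqrt k\le\rho$, we have $\prod_iA(y_i)\subseteq A$. By Lemma 4.5, $(y_1u^\star,\dots,y_ku^\star)\in\Delta(A)$.

Next, let $v\in[-1,1]^{\mathcal X_0}$ equal $x^\star$ on the revealed points and have squared norm at most $R$ on the others. Then $\|v\|_1\le\ell+\sqrt{NR}\le\lfloor\xi N\rfloor$. By (1), the convex hull of $\mathcal H_0$ contains $(v,(y_iu^\star)_i)$ for all such $v$ and $y$. Applying Lemma 4.4 to the unrevealed part of $x^\star$, and separately to $g$, bounds the first probability in (P2) by $2e^{-R/2}$.

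For the second probability, fix a decoy $(x,a)$. It satisfies family 1. On $\mathcal E$ it also satisfies family 3, because the means of $x$ are within $8\xi$ of a common sign, and the means of $z(a)$ are within $2\rho/\sqrt k\le\xi$ of the same sign. Finally, $\|\Pi z(a)\|_2\le\rho$ for every $g$. By Hoeffding's inequality, the decoy violates family 2 with probability at most
$$k^2\exp\Big(-\frac{(\xi R/4)^2}{2\rho^2}\Big)=k^2\exp\Big(-\frac{\xi^4R}{2592}\Big).$$

Thus (P2) holds with $p=e^{-\Omega(R)}=e^{-\Omega(s)}$. Since $\ell=\Omega(\min\{n,m^2\})$, Lemma 4.3 completes the proof. ∎

## A Missing Proofs from Section 4

### A.1 Proof of Lemma 4.3

We use the uniformity tester of [DP26a, Lemma B.4]. Given $O(\sqrt N\,\xi^{-2}\log(2/\xi))$ samples from an arbitrary marginal $\mathcal D'$, it accepts with probability at least $1-\xi$ if $\mathcal D'=\mathcal D$. It rejects with probability at least $1-\xi$ if $d_{\mathrm{TV}}(\mathcal D',\mathcal D)>\xi$.

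For an outcome in $\mathcal E$, define
$$\mathcal H=\{h\in\mathcal H_0\cup\{f\}:\ \phi(h)\le0\text{ for all }\phi\in\mathcal F\}.$$
By (P1), $f\in\mathcal H$.

**The certificate.** The learner $\mathcal A$ minimizes empirical loss over $\pm\mathbf 1,\pm f$. For large $C_0$, its expected loss exceeds that of the best of these four functions by at most $\xi$. The certifier queries the linear part of each $\phi\in\mathcal F$ and checks that $\phi$ is nonpositive at the answer. It also runs the tester. It outputs $9\xi$ if all checks pass and the tester accepts, and $1$ otherwise. On $(\mathcal H,\mathcal D)$ its expected output is at most $10\xi$.

For soundness, take any class $\mathcal H'$, $\gamma$-approximate oracle and marginal $\mathcal D'$. If an oracle check fails, the output is $1$. Otherwise every $\phi\in\mathcal F$ is at most $2\gamma$ on $\mathcal H'$, so (P1) applies to every target in $\mathcal H'$. There are two cases.

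- If $d_{\mathrm{TV}}(\mathcal D',\mathcal D)\le\xi$, then the error of $\mathcal A$ is at most $7\xi+\xi+\xi=9\xi$, which is the smallest possible output.
- Otherwise, the expected output is at least $1-\xi$. One of the constant functions has loss at most $1/2$, so the error of $\mathcal A$ is at most $1/2+\xi\le1-\xi$.

**The lower bound.** Fix an exact oracle $\mathcal O_0$ for $\mathcal H_0$. Let the oracle for $\mathcal H$ return $\mathcal O_0(q)$ whenever that is an optimal member of $\mathcal H$, and any optimal member otherwise.

Take $f$ as the target. Condition on the learner's samples and labels, its test point and its random bits, and run it with $\mathcal O_0$. This fixes at most $1/(100p)$ queries, their answers and a prediction. If the test point is outside the labeled sample, its label is a uniform sign. So this run errs with overall probability at least $\frac12(1-\ell/N)\ge0.45$.

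On $\mathcal E$, the run with the oracle for $\mathcal H$ is identical unless $f$ beats all decoys on one of the fixed queries, or one of the fixed answers violates $\mathcal F$. By (P2), these events have total probability at most $2p/(100p)=0.02$. Hence, with probability at least $0.45-0.02-0.01>2/5$, the event $\mathcal E$ holds and the actual run errs. Some outcome in $\mathcal E$ therefore gives expected loss at least $2/5$. ∎

### A.2 Proof of Lemma 4.5

If $|y|>\xi/4$, then $A(y)$ contains both $u^\star$ and $-u^\star$, and the claim follows.

Otherwise, let $j\le\Gamma$ be the largest integer with $2^{-j}\ge4|y|$. Since $\xi$ is a power of $1/2$ and $2^{-\Gamma}\le\xi$, we have $2^{-j}\le\xi$. Also $2^{-j}\le\max\{8|y|,2^{-\Gamma}\}$. So $A(y)$ contains the set $A_j$ of all blocks with $|z(u)-1|\le2^{-j}$. Since $|y|\le 2^{-j-2}$, it suffices to show that $u^\star\in2^{j+2}\Delta(A_j)$.

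For $d\in\mathbb R^{\Gamma+1}$, let $\mu(d)$ be the vector whose four entries on level $b$ equal $d_b/2$. The map $\mu$ is linear. When $d\in\{-2,\dots,2\}^{\Gamma+1}$, the vector $\mu(d)$ is the average of all blocks with digits $d$. Let $e_0,\dots,e_\Gamma$ be the standard basis. The digit vectors
$$e_0,\qquad e_0+e_b-2e_{b+1}\ \ (0\le b<j),\qquad e_0+e_j$$
all have entries in $\{-2,\dots,2\}$, and their values are $1$, $1$ and $1+2^{-j}$, respectively. Their images under $\mu$ thus lie in $\operatorname{conv}A_j$, as does $u^\star$. Subtracting $\mu(e_0)$ shows that $u^\star-\mu(e_0)$, each $\mu(e_b-2e_{b+1})$, and $\mu(e_j)$ lie in $2\Delta(A_j)$.

By telescoping,
$$u^\star=\big(u^\star-\mu(e_0)\big)+\sum_{b<j}2^b\,\mu(e_b-2e_{b+1})+2^j\mu(e_j).$$
The coefficients sum to $2^{j+1}$, so $u^\star\in2^{j+2}\Delta(A_j)$ by convexity. ∎
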